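# Pari-mutuel Markets: When Small Orders Stay Small

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequential pari-mutuel mechanism rules on each limit order at once, so every fill influences all later fills. We ask whether a small change in one order can be magnified by the orders which follow it. Traders may take either side of the events on a fixed menu. We consider deterministic mechanisms whose prices are consistent with the current order and fund the outstanding claims up to a seed $L\ge1$.

If the payoff patterns of the menu form a delta-matroid, the quadratic market-maker never magnifies a change. For every other menu, every such mechanism and every $\delta\in(0,1]$, there is a stream of $O(L\log(2L/\delta))$ orders of size at most one in which changing one quantity by at most $\delta$ moves a final price from at most 1% to at least 99%. The constant depends only on the menu, and for large $L$ the length is optimal up to a constant factor. On menus given by connected matroids, we also determine exactly when the SCPM and the uniform-prior LMSR avoid amplification.

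## 1 Introduction

Peters, Ye and So [14] obtain their Sequential Convex Pari-mutuel Mechanism (SCPM) from a call auction by freezing each fill as soon as it is made. Traders gain an immediate answer, and the market gains a feedback loop. A slightly larger order shifts the prices, the shift alters the next partial fill, and that fill shifts the prices again. We ask whether this loop can make a negligible order decisive, and whether a better mechanism could prevent it.

It turns out that prevention is possible exactly when the menu of bets has a certain combinatorial form. Bets on the winner of a race have this form. Two events together with their parlay do not, and neither do three over/under lines on one score.

**Price Stability** The experiments in [14] show that the prices of the SCPM and of Hanson's Logarithmic Market Scoring Rule (LMSR) [11] keep fluctuating under random orders. Brahma et al. [6] make a similar observation for the LMSR. These findings concern a single run of a market, while our question compares two nearly identical runs. Chaos has been reported in models of interacting LMSR traders [8] and of adaptive bidders in auctions [3]. Our traders do not react to anything: after the changed order, the two runs receive the same orders.

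**Sensitivity of Iterative Methods** The closest result we know is due to Vansover-Hager et al. [15]. They show that mirror descent with suitable non-Euclidean regularizers, including the entropy behind the LMSR, can be exponentially sensitive to its starting point. Our lower bound assumes no regularizer. It covers every deterministic, price-consistent, self-funding mechanism, including the quadratic one and those which depend on the whole history. We also identify exactly the menus to which it applies.

**Delta-Matroids** Our dividing line has a precedent in complexity theory. Mayr and Subramanian [13] studied circuits whose gates cannot multiply a perturbation. Feder [9] showed that delta-matroids are the obstacle to simulating fanout in Boolean constraint systems. We use neither result, but Section 2.3 is a market analogue of this idea.

In Section 2, we describe the model and prove the dichotomy. In Section 3, we compare the SCPM, the LMSR and the quadratic market-maker. Section 4 discusses the scope of the results.

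## 2 Sequential Pari-mutuel Mechanisms

There are $S$ states and a *menu* of events $T_1,\dots,T_m$. No event is empty or certain, and no two are equal or complementary. An order names some $T_k$ or its complement, a limit price $\pi$ and a limit quantity $q\ge0$. Each claim granted pays 1 if the named event occurs. A *unit* order has $q=1$.

Table 1: Notation

| Symbol | Name | Description |
|---|---|---|
| $\omega(i)\in\{0,1\}^m$ | Pattern | $\omega_k(i)=1$ when $i\in T_k$ |
| $\Omega$, $P$ | Pattern set, polytope | The set of patterns and its convex hull |
| $b_i$ | Liability | Payout due in state $i$, initially 0 |
| $z_k$ | Position | Claims on $T_k$ less claims on its complement |
| $p_i$ | State price | A probability vector |
| $\mu_k$ | Event price | $\mu=\sum_i p_i\,\omega(i)\in P$ |

The liability $b_i$ equals $z\cdot\omega(i)$ plus a term common to all states.

A *mechanism with seed $L$* is a deterministic rule, which may use the entire history, that answers each order with a fill $x\in[0,q]$ and new state prices $p$. We require two properties, both taken from the call auction in [14].

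- **Price consistency.** If $x>0$, the new price of the named event is at most $\pi$. If $x<q$, it is at least $\pi$.
- **Self-funding.** After the fill, $\max_i b_i-p\cdot b\le L$. Equivalently, $z\cdot(\omega-\mu)\le L$ for all $\omega\in\Omega$.

We assume nothing about what traders are charged. An order with $\pi>1$ must be filled completely, and we call it a *market order*. For the three mechanisms below, $\pi=1$ has the same effect.

A mechanism is *non-amplifying* if any two streams of orders which differ only in their limit quantities lead to positions satisfying
$$\|z-z'\|_\infty\le\sum_j|q_j-q_j'|.$$

### 2.1 Three Mechanisms

Each of our examples has a continuous price function $\mu(z)$. It grants the largest $x\in[0,q]$ which leaves the price of the named event at most $\pi$, and grants nothing if there is no such $x$.

**SCPM.** Given starting orders $\theta_i>0$, the prices are $p_i=\theta_i/(M-b_i)$, where $M>\max_i b_i$ makes them sum to one. Since $M-p\cdot b=\sum_i\theta_i$, it has seed $\sum_i\theta_i$. This bounds the shortfall at current prices. The cumulative loss of the SCPM is a different quantity, which is unbounded [2].

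**LMSR.** Here $p_i\propto e^{b_i/\beta}$, and the seed is $\beta\log S$. More generally, a convex cost function $C$ whose subgradients are probability vectors and whose worst-case loss is $L$ gives a mechanism with seed $L$. Indeed,
$$\max_i b_i-L\le C(b)-C(0)\le p\cdot b\qquad\text{for }p\in\partial C(b).$$

**Quadratic.** Following Abernethy et al. [1], let $\mu(z)$ be the Euclidean projection of $z/\beta$ onto $P$, and let $p$ be any state prices with mean pattern $\mu$. The optimality condition for the projection gives
$$z\cdot(\omega-\mu)\le\beta\,\mu\cdot(\omega-\mu)\le\beta\sum_k\mu_k(1-\mu_k)\le\beta m/4 .$$
Thus $\beta=4L/m$ gives seed $L$.

#### 2.1.1 Preliminary Facts

The call auction behind the SCPM has insensitive prices on every menu. By duality, its prices minimize
$$\sum_j q_j(\pi_j-a_j\cdot p)^+-\sum_i\theta_i\log p_i$$
over the simplex, where $a_j$ is the indicator of the event in order $j$. This function is strongly convex in the $\ell_1$ norm with modulus $\theta_{\min}=\min_i\theta_i$. Changing one $q_j$ by $\delta$ adds a $(\delta/2)$-Lipschitz term, so $p$ moves by at most $\delta/(2\theta_{\min})$. The price sensitivity found below therefore comes from freezing the fills.

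We call $\Omega$ a *delta-matroid* if the endpoints of every edge of $P$ differ in at most two coordinates. By the Gelfand–Serganova theorem [4], this agrees with Bouchet's definition by symmetric exchange [5]. Our proofs use only the condition on edges. The bases of any matroid satisfy it.

### 2.2 Delta-Matroid Menus

Consider the following property of a price function:
$$\mu_k(z+d)\ge\mu_k(z)\quad\text{whenever }d_k=\|d\|_\infty. \tag{1}$$
This is a form of diagonal dominance. The next lemma adapts a familiar argument about best responses [10].

**Lemma 1** *A continuous price function satisfying (1), used with the fill rule of Section 2.1, is non-amplifying.*

**Proof** Let $\|z-z'\|_\infty\le\delta$, and let the same order for $T_k$ receive fills $x$ and $x'$ at these two positions. Suppose that $z_k'+x'>z_k+x+\delta$. Then $x'>x$, and some $\tilde x\in(x,x')$ satisfies $z_k'+x'\ge z_k+\tilde x+\delta$. By (1),
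$$\mu_k(z+\tilde xe_k)\le\mu_k(z'+x'e_k)\le\pi,$$
which contradicts the choice of $x$. Exchanging the two runs, we see that the new positions are again within $\delta$. Orders for a complement are handled in the same way, since (1) is preserved when an event is replaced by its complement.

By (1), $\mu_k$ is nondecreasing in $z_k$. The fill at a given position therefore has the form $\min(q,x^*)$ with $x^*\in[0,\infty]$ independent of $q$. Replacing $q$ by $q'$ changes it by at most $|q-q'|$. Induction on the orders completes the proof. ∎

**Theorem 1** *If $\Omega$ is a delta-matroid, the quadratic mechanism with any seed $L>0$ is non-amplifying. Changes in the limit quantities totaling $\delta$ change every later event price by at most $m\delta/(2L)$.*

**Proof** The projection onto $P$ is continuous and piecewise affine. On each piece, its linear part is the orthogonal projector $\Pi$ onto the direction space $V$ of a face. This space is spanned by the edge vectors of the face, each of the form $\pm e_k$ or $\pm e_k\pm e_l$.

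Join coordinates $k$ and $l$ when one of these vectors has support $\{k,l\}$. Then $V$ splits over the connected components of the resulting graph. On a component $G$, a vector orthogonal to $V$ is determined by any one entry, and all its entries have the same absolute value. So the orthogonal complement of $V$ within $\mathbb R^G$ is either zero or spanned by a vector $\sigma\in\{\pm1\}^G$. For $k\in G$, we obtain
$$(\Pi d)_k=d_k\qquad\text{or}\qquad(\Pi d)_k=d_k-\frac{\sigma_k}{|G|}\sum_{l\in G}\sigma_ld_l .$$
In both cases $|(\Pi d)_k|\le2\|d\|_\infty$, and $(\Pi d)_k\ge0$ when $d_k=\|d\|_\infty$.

Integrating along the segment from $z$ to $z+d$ gives (1), together with
$$\|\mu(z+d)-\mu(z)\|_\infty\le2\|d\|_\infty/\beta.$$
Now apply Lemma 1 and $\beta=4L/m$. ∎

### 2.3 All Other Menus

In this section, $\Omega$ is not a delta-matroid and $L\ge1$. Constants in $O(\cdot)$ depend only on $\Omega$. We will show that suitable orders force any mechanism to carry out approximate arithmetic on three of its positions.

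#### Three Edges

**Lemma 2** *After renumbering the events and replacing some by their complements, $P$ has three edges whose direction vectors begin with $(1,1,1)$, $(1,0,1)$ and $(0,1,1)$.*

**Proof** By taking complements, we may assume that $[0,\mathbf 1_J]$ is an edge with $|J|\ge3$. Fix distinct $k,l\in J$. The functional $\omega_k-\omega_l$ vanishes on this edge. It does not vanish on all of $P$, because $T_k\ne T_l$. The two-dimensional faces containing an edge affinely span the polytope, so one of these faces, $F$, has a vertex $\xi$ with $\xi_k\neq\xi_l$. Say $\xi_k=1$ and $\xi_l=0$.

Every vertex of $F$ has the form $\alpha\mathbf 1_J+\gamma\xi$. Here $\gamma\ge0$, since $F$ lies on one side of its edge. Coordinates $l$ and $k$ show that $\alpha$ and $\alpha+\gamma$ lie in $\{0,1\}$. Hence $F$ is the triangle with vertices $0$, $\mathbf 1_J$ and $\xi$. Thus $\xi$ and $\mathbf 1_J-\xi$ are edge vectors. On $J$, they are complementary 0/1 vectors which separate $k$ from $l$.

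Number three elements of $J$ as 1, 2, 3. Separating any two of them gives an edge vector with exactly two ones among these coordinates. Renumber so that it begins with $(0,1,1)$. Separating 2 from 3 then gives an edge vector beginning with $(1,0,1)$ or $(1,1,0)$. In the second case, exchange 2 and 3. ∎

#### Arithmetic with Limit Orders

Set
$$\eta=2L,\qquad K=200\lceil L\rceil,\qquad N=40K,$$
so that $\eta\le K/100$. We write $a\pm\varepsilon$ for a number within $\varepsilon$ of $a$. Unit market orders can add any integer vector to $z$ exactly.

**Lemma 3** *Let $v$ be one of the three triples in Lemma 2, and let $v_k=1$. There are blocks of $O(L)$ unit orders, depending only on the menu, $L$, $v$ and $k$, with the following effects. They apply to every mechanism with seed $L$, after any history ending in a position $z$ supported on $\{1,2,3\}$ with $\|z\|_1\le N$. Put $y=z_k-v\cdot z$.*

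1. *Three of the blocks change only $z_k$. They replace it by $\max(z_k,y)\pm\eta$, by $\min(z_k,y)\pm\eta$, and by $y\pm\eta$, respectively.*
2. *A fourth block leaves $z$ unchanged. After a marked order in this block, $\mu_k\ge0.99$ if $v\cdot z\ge100L$, and $\mu_k\le0.01$ if $v\cdot z\le-100L$.*

**Proof** Define the gap
$$g(z)=\max_{\omega\in\Omega,\ \omega_k=1}z\cdot\omega-\max_{\omega\in\Omega,\ \omega_k=0}z\cdot\omega .$$
Then $g(z+te_k)=g(z)+t$. When $g>0$, every state outside $T_k$ falls short of the largest liability by at least $g$. The symmetric statement holds when $g<0$. Self-funding therefore gives
$$g\,(1-\mu_k)\le L,\qquad -g\,\mu_k\le L. \tag{2}$$
In particular, $\mu_k\le\frac12$ implies $g\le\eta$, and $\mu_k\ge\frac12$ implies $g\ge-\eta$.

Let $\omega,\omega'$ be the endpoints of the edge, with $\omega-\omega'$ beginning with $v$. Choose an integer vector $c$ such that $c\cdot\omega=c\cdot\omega'\ge c\cdot\omega''+1$ for all other patterns $\omega''$. Every block opens with market orders adding $Nc$ and closes with market orders subtracting $Nc$.

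Since $\|z\|_1\le N$, the two maxima defining $g(z+Nc)$ are attained at $\omega$ and $\omega'$. The gap after the opening is therefore
$$g_0=v\cdot z=z_k-y,\qquad |g_0|\le N .$$
Part 2 follows from (2) if we mark the last opening order and place nothing between the opening and the closing.

For part 1, insert $N$ unit orders for $T_k$ with limit price $\frac12$. They never decrease the gap. Call its final value $g_1$.

- If some order is not filled completely, then $\mu_k\ge\frac12$ at that time, so $g_1\ge-\eta$.
- If all are filled completely, then $g_1=g_0+N\ge0$.
- If anything is filled, then $\mu_k\le\frac12$ after the last positive fill, so $g_1\le\eta$.

Hence $\max(g_0,-\eta)\le g_1\le\max(g_0,\eta)$. After the closing orders, the new value of $z_k$ is $y+g_1=\max(z_k,y)\pm\eta$.

In the same way, $N$ unit orders for the complement at limit $\frac12$ give $\min(g_0,-\eta)\le g_1\le\min(g_0,\eta)$, which yields the minimum. Inserting both batches, one after the other, leaves the gap in $[-\eta,\eta]$ and yields $y\pm\eta$. ∎

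We write these blocks as assignments and combine them into five routines. In each, $t$ denotes the initial value of $z_3$. The stated effects hold as long as all coordinates stay within $13K$ of zero between blocks.

**Clear.** Perform $z_1\leftarrow-z_3$ and $z_2\leftarrow-z_1-z_3$. The result is $(-t\pm\eta,\ 0\pm2\eta,\ t)$.

**Read.** Clear, then use the fourth block with $v=(0,1,1)$ and $k=3$. At the marked order, $\mu_3\ge0.99$ if $t\ge K$, and $\mu_3\le0.01$ if $t\le-K$. The value of $z_3$ is preserved.

**Double.** Perform $z_1\leftarrow-z_3$, $z_2\leftarrow-z_3$ and $z_3\leftarrow-z_1-z_2$. Now $z_3=2t\pm3\eta$. Doubling twice gives $z_3=4t\pm9\eta$.

**Clip.** Clear, add $2K$ to $z_3$, and perform $z_3\leftarrow\max(z_3,-z_2)$. Then subtract $4K$, perform $z_3\leftarrow\min(z_3,-z_2)$, and add $2K$. Now $z_3$ is within $4\eta$ of the point of $[-2K,2K]$ nearest to $t$.

**Fold.** Clear, then perform
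$$z_3\leftarrow-z_2,\qquad z_2\leftarrow-z_1-z_3,\qquad z_3\leftarrow-z_1,\qquad z_3\leftarrow\max(z_3,-z_2).$$
The four values assigned are $0\pm3\eta$, $t\pm5\eta$, $t\pm2\eta$ and $|t|\pm6\eta$.

#### Amplification

The errors in these routines may be far larger than the change we wish to magnify, and a mechanism might round its fills so as to erase small differences. The next proof shows that it cannot erase all of them.

**Theorem 2** *Suppose that $\Omega$ is not a delta-matroid. For every mechanism with seed $L\ge1$ and every $\delta\in(0,1]$, there are two streams of $O(L\log(2L/\delta))$ orders, all of quantity at most one, such that:*

1. *The streams are identical except for one limit quantity, which differs by at most $\delta$.*
2. *The final price of some event is at most $0.01$ after one stream and at least $0.99$ after the other. Its final positions differ by at least $L$.*

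**Proof** Let $R=\lceil1/\delta\rceil$. We consider runs numbered $h=0,\dots,2KR$. Run $h$ opens with $2K$ market orders for $T_3$, with quantities
$$\min\{1,(h/R-j)^+\},\qquad j=0,\dots,2K-1,$$
followed by $K$ unit market orders for the complement. It thus reaches the position $(h/R-K)e_3$. Consecutive runs differ in one quantity, by $1/R\le\delta$. From now on, all runs receive the same orders.

We proceed in rounds and maintain two conditions between rounds.

- In every run, $|z_3|\le2K+4\eta$ and $|z_1|,|z_2|\le10K$.
- There are two selected runs $h_-<h_+$, with $z_3\le-K$ in the first and $z_3\ge K$ in the second.

Initially we select $h_-=0$ and $h_+=2KR$.

If $h_+-h_->1$, let $h=\lfloor(h_-+h_+)/2\rfloor$ and Double twice. Now $z_3\le-3K$ in run $h_-$ and $z_3\ge3K$ in run $h_+$. There are two cases.

*Case 1 ($z_3\ge0$ in run $h$):* Add $3K/2$ to $z_3$ in all runs, and replace $h_+$ by $h$.

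*Case 2 ($z_3<0$ in run $h$):* Subtract $3K/2$ from $z_3$ in all runs, and replace $h_-$ by $h$.

In both cases, the selected runs have $z_3\le-3K/2$ and $z_3\ge3K/2$, and every run has $|z_3|\le9.75K$. We end the round with Clip, which restores both conditions. Between blocks, no coordinate exceeds $12K$ in absolute value, so Lemma 3 applies throughout.

After at most $\lceil\log_2(2KR)\rceil$ rounds of $O(L)$ orders each, the selected runs are consecutive. We apply Read and stop at its marked order. The prices of $T_3$ are as claimed, and the values of $z_3$ differ by at least $2K$. ∎

Together, Theorems 1 and 2 show that **a menu admits a non-amplifying mechanism with finite seed if and only if its patterns form a delta-matroid.**

Theorem 2 applies to some very small menus. In each example below, the patterns are affinely independent, so every pair spans an edge.

- Two logically independent events and their parlay have patterns $000,100,010,111$.
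- Three over/under lines on one score have patterns $000,100,110,111$.
- Take all single-state bets and add any event $T$ with $2\le|T|\le S-2$. A state inside $T$ and a state outside it differ in three coordinates.

#### Periodic Orders

The streams in Theorem 2 are tailored to the mechanism. For continuous mechanisms, one periodic stream works for all of them, and the size of the first order can dictate an entire sequence of later prices.

**Theorem 3** *Suppose that $\Omega$ is not a delta-matroid and $L\ge1$. There is a block $W$ of $O(L)$ unit orders, with one marked order and depending only on the menu and $L$, with the following property.*

*Take any mechanism with seed $L$ whose fills are continuous in the limit quantities of the stream, and any signs $\sigma_1,\sigma_2,\dots$. There is a size $u\in[0,6K]$ such that a market order of size $u$ for $T_3$, followed by endless copies of $W$, has this effect: at the marked order of copy $r$, the price of $T_3$ is at least $0.99$ if $\sigma_r=+$ and at most $0.01$ if $\sigma_r=-$.*

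**Proof** Let $W$ subtract $3K$ from $z_3$, then Read, Fold, Double twice, and subtract $5K$ from $z_3$. Let $t_r(u)$ be the value of $z_3$ just before Read in copy $r$. Each $t_r$ is continuous, and $t_1=u-3K$. As long as $|t_1|,\dots,|t_r|\le3K$, all coordinates stay within $13K$ between blocks, and
$$t_{r+1}=4|t_r|-8K\pm33\eta,\qquad 33\eta<K. \tag{3}$$

We finish with the standard nested-interval argument [12]. Put $I_+=[K,3K]$ and $I_-=[-3K,-K]$, and let $U_1=t_1^{-1}(I_{\sigma_1})$. Suppose that $U_r$ is a compact interval with $t_r(U_r)=I_{\sigma_r}$ and $t_s(U_r)\subseteq I_{\sigma_s}$ for $s<r$.

On $U_r$, the function $|t_r|$ takes the values $K$ and $3K$. By (3), $t_{r+1}$ takes a value below $-3K$ and a value above $3K$. Hence some compact subinterval $U_{r+1}$ is mapped by $t_{r+1}$ onto $I_{\sigma_{r+1}}$. Any $u\in\bigcap_rU_r$ has the required property. ∎

## 3 Performance Comparison

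We now turn to the SCPM, with fixed positive starting orders, and the LMSR. Their price functions are smooth. Differentiation shows that the Jacobian $H(z)$ of $\mu$ is the symmetric matrix given by
$$f^THf=\min_{\gamma\in\mathbb R}\sum_iw_i\,(f\cdot\omega(i)-\gamma)^2, \tag{4}$$
where
$$w_i=\frac{\theta_i}{(M-b_i)^2}=\frac{p_i^2}{\theta_i}\ \text{ for the SCPM},\qquad w_i=\frac{p_i}{\beta}\ \text{ for the LMSR}.$$
In particular $H_{kk}>0$, and $\mu_k$ runs from 0 to 1 as $z_k$ increases. For $0<\pi<1$, the fill is therefore a smooth function of the position, truncated to $[0,q]$. For other limit prices it is $0$ or $q$. So both mechanisms have locally Lipschitz fills, and Theorem 3 applies to them.

### 3.1 Speed of Amplification

Let $\kappa=2/\theta_{\min}$ for the SCPM and $\kappa=1/\beta$ for the LMSR.

**Theorem 4** *Run the SCPM or the LMSR on any menu, with all limit quantities at most one. Changing one quantity by $\delta$ changes each event price $n$ orders later by at most $\frac14\kappa\delta\,e^{\kappa n/2}$.*

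**Proof** We have $\sum_iw_i\le\kappa$, so taking $\gamma=\frac12$ in (4) gives $H_{kk}\le\kappa/4$.

One order multiplies each $w_i$ by at most $e^\kappa$. This is immediate for the LMSR. For the SCPM, both $M$ and $b_i$ rise by amounts in $[0,1]$, and $M-b_i\ge\theta_i$ always. The factor is thus at most $(1+1/\theta_i)^2\le e^\kappa$. By (4), one order multiplies the quadratic form of $H$ by at most $e^\kappa$.

Let $u$ be the quantity being varied, and let $z^j(u)$ be the position $j$ orders after it. These functions are Lipschitz. For almost every $u$, put $f^j=dz^j/du$ and $E_j=(f^j)^TH(z^j)f^j$. The vector $f^0$ is a multiple of a coordinate vector and has length at most one, so $E_0\le\kappa/4$.

Suppose that order $j\ge1$ concerns event $k$. Almost everywhere on the set where its fill is zero or complete, $f^j=f^{j-1}$. Where the fill is partial, $\mu_k(z^j)$ is locally constant, so $e_k^TH(z^j)f^j=0$. Also, $f^j-f^{j-1}$ is a multiple of $e_k$. In both cases,
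$$E_j\le(f^{j-1})^TH(z^j)f^{j-1}\le e^\kappa E_{j-1}.$$
By the Cauchy–Schwarz inequality,
$$\left|\frac{d\mu_l(z^n)}{du}\right|\le\sqrt{H_{ll}E_n}\le\frac\kappa4e^{\kappa n/2}.$$
Integrating over $u$ proves the theorem. ∎

A price change of $0.98$ thus requires
$$n\ge\frac2\kappa\log\frac{3.92}{\kappa\delta}.$$
With seed $L$, we have $\kappa=2S/L$ for equal starting orders and $\kappa=(\log S)/L$ for the LMSR. For a fixed market and $L\ge S$, the length in Theorem 2 is therefore optimal up to a constant factor. Larger starting orders delay the amplification but cannot prevent it.

### 3.2 Matroid Menus

Theorem 1 does not say that the SCPM and the LMSR behave well whenever some mechanism does. We settle this question when $\Omega$ is the set of bases of a connected matroid. Connected means that any two elements lie in a common circuit.

A matroid is *Rayleigh* if any two distinct elements have nonpositive covariance whenever a basis $B$ is drawn with probability proportional to $\prod_{k\in B}y_k$, for positive weights $y_k$. Uniform and regular matroids are Rayleigh, while the binary matroid $S_8$ is not [7].

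**Theorem 5** *Let $\Omega$ be the set of bases of a connected matroid on $m\ge3$ elements.*

1. *The SCPM, with any fixed positive starting orders, is non-amplifying if and only if the rank is $1$ or $m-1$. In these cases, the events or their complements partition the states.*
2. *The LMSR, with equally many states for each pattern, is non-amplifying if and only if the matroid is Rayleigh.*

*In all remaining cases, repeating a fixed block of orders makes the Jacobian of the prices with respect to the opening quantities grow exponentially in norm.*

**Proof** All patterns have the same sum, so $H\mathbf 1=0$. Given $k\neq l$, take a circuit containing both, delete $l$, and extend to a basis $B$. Then $B-k+l$ is also a basis. These are the only two bases which agree with $B$ outside $\{k,l\}$, so they span an edge with direction $e_k-e_l$. By (4), the kernel of $H$ is therefore spanned by $\mathbf 1$.

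*Step 1 (Nonpositive cross effects).* Suppose that $H_{kl}(z)\le0$ for all $z$ and all $k\ne l$. If $d_k=\|d\|_\infty$, then
$$(Hd)_k=\sum_{l\ne k}(-H_{kl})(d_k-d_l)\ge0 .$$
So (1) holds, and the mechanism is non-amplifying by Lemma 1.

*Step 2 (A positive cross effect).* Suppose instead that row $k$ of $H(y^0)$ has a positive off-diagonal entry. Let $A=\{l:H_{kl}(y^0)<0\}$. Since the row sums to zero,
$$\lambda=-\sum_{l\in A}\frac{H_{kl}(y^0)}{H_{kk}(y^0)}>1 .$$

To *pin $l$ at $y$*, submit a unit order for $T_l$ with limit $\mu_l(y)$, then a unit order for its complement with limit $1-\mu_l(y)$. For positions near $y$, this resets $z_l$ so that $\mu_l=\mu_l(y)$. The resulting map is smooth near $y$ and fixes $y$. Its derivative at $y$ changes only coordinate $l$, by
$$f_l\leftarrow-\sum_{j\ne l}\frac{H_{lj}(y)}{H_{ll}(y)}f_j. \tag{5}$$

For $l\in A$, let $c^l$ expose an edge with direction $e_k-e_l$. As $\tau\to\infty$, the weights $w_i$ at $\tau c^l$ tend to positive limits for states on this edge and to zero for all other states. By (4), $H(\tau c^l)$ tends to a positive multiple of $(e_k-e_l)(e_k-e_l)^T$. So at $y=\tau c^l$, the map (5) tends to $f_l\leftarrow f_k$.

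Now form the following block. First pin $k$ at $y^0$. Then, for each $l\in A$, add $\tau c^l-y^0$ by market orders, pin $l$ at $\tau c^l$, and subtract the same vector. The block induces a map $\Phi$ which is smooth near $y^0$ and fixes $y^0$. Let $D$ be its derivative there.

As $\tau\to\infty$, $D$ converges to a matrix sending $\mathbf 1_{A\cup\{k\}}$ to $\lambda\mathbf 1_{A\cup\{k\}}$. For large $\tau$, then, $D$ has a possibly complex eigenvalue $\lambda'$ with $|\lambda'|>1$. Since $D\mathbf 1=\mathbf 1$, a corresponding eigenvector lies outside the kernel of $H(y^0)$. Hence $\|H(y^0)D^r\|$ is at least a positive constant times $|\lambda'|^r$.

Open the market with market orders that reach $y^0$, including one of positive quantity for each $T_j$. After $r$ blocks, the Jacobian of the prices with respect to these $m$ quantities is $H(y^0)D^r$. The Jacobian $D^r$ of the positions is also unbounded, so the mechanism amplifies.

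*Step 3 (LMSR).* Here $\beta H(z)$ is the covariance matrix of a random basis with weights $y_k=e^{z_k/\beta}$. Step 1 applies if the matroid is Rayleigh, and Step 2 applies otherwise.

*Step 4 (SCPM).* Write $w(E)=\sum_{i\in E}w_i$, and let $\bar w$ be the total weight. By (4),
$$H_{kl}=w(T_k\cap T_l)-\frac{w(T_k)w(T_l)}{\bar w}=w(T_k^c\cap T_l^c)-\frac{w(T_k^c)w(T_l^c)}{\bar w}. \tag{6}$$
In rank 1 the events are disjoint, and in rank $m-1$ their complements are disjoint. In both cases Step 1 applies.

Suppose that the rank $\rho$ is neither. A family of $\rho$-sets which pairwise share $\rho-1$ elements either has a common subset of size $\rho-1$ or lies within a set of size $\rho+1$. Either would make some event certain or empty. So there are bases $B,B'$ and distinct $k,l\in B\setminus B'$.

Take $z=\tau\mathbf 1_B$ with $\tau$ large. For states with pattern $B$, we have $M-b_i\le\sum_j\theta_j$, so $\bar w$ is bounded away from zero. Every other state has weight of exact order $\tau^{-2}$. The events $T_k^c$ and $T_l^c$ exclude pattern $B$, and both include pattern $B'$. In the last expression of (6), the first term therefore has exact order $\tau^{-2}$, while the second is $O(\tau^{-4})$. So $H_{kl}>0$ for large $\tau$, and Step 2 applies. ∎

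Table 2: Is the mechanism non-amplifying? (One state per pattern.)

| Menu | SCPM | LMSR | Quadratic |
|---|---|---|---|
| Winner of a race | Yes | Yes | Yes |
| Finishing in the top $r$ of $m$, with $2\le r\le m-2$ | No | Yes | Yes |
| Connected matroid which is not Rayleigh | No | No | Yes |
| Not a delta-matroid | No | No | No |

## 4 Discussion

The experiments in [14] use three states, where every nontrivial event is a single state or the complement of one. By Theorem 5, the SCPM with fixed starting orders and the LMSR are both non-amplifying there. With four states, one additional bet can rule out every mechanism in our class. An organizer who wants small orders to stay small must therefore choose the menu first. If any mechanism succeeds on that menu, the quadratic one does.

The results also bear on numerical accuracy, since the update procedure of [14] computes fills only approximately. Under (1), the proof of Lemma 1 shows that an error of $\varepsilon$ in each of $n$ fills moves the position by at most $n\varepsilon$. On a menu which is not a delta-matroid, a single error which is exponentially small in $n/L$ can reverse the final price.

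Our negative results are worst-case statements. Their streams are carefully designed and repeatedly push some prices close to zero or one. We have not shown that independent random orders cause sustained amplification. The dichotomy also assumes deterministic rules, fixed payoffs and a fixed bound on the seed. It does not cover the Dynamic Pari-mutuel Market-Maker studied in [14], or starting orders which grow without bound. It would be interesting to know how quickly the seed must grow to prevent amplification.
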